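\documentclass[fleqn,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\qed}{\hfill$\Box$\par\smallskip\noindent}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Assigning unreliable jobs to parallel machines without sequencing them is asymptotically 0.7795-approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An unreliable job either succeeds and pays a reward, or fails and blocks its machine. We ask how much expected reward is lost when a planner may select jobs and assign them to identical machines, but has no control over the order in which each machine processes them. For an explicit increasing function $C$, we show that cutting an initial part of the Z-ratio list into $k$ consecutive blocks, one per machine, earns in every order at least the fraction $C^{-1}(k/(m+1))$ of the optimal reward of $m$ sequenced machines. No assignment rule can guarantee more than $C^{-1}(k/m)$, even if the order is known in advance or is uniformly random. For $k=m$, the best possible guarantee therefore tends to $0.7795\ldots$ as $m\to\infty$.
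\end{abstract}

\section{Introduction}

In the \emph{Unreliable Job scheduling Problem} (UJP) of \cite{ADPS}, there are $n$ jobs and $m$ identical machines. Job $j$ succeeds with probability $\pi_j\in(0,1)$, independently of the others, and then pays a reward $r_j\ge0$. If it fails, it pays nothing and the jobs waiting behind it on the same machine are lost. To maximize the total expected reward, a planner decides in advance which jobs go to each machine and in which order they are processed. We write $OPT_m(I)$ for the optimal value of an instance $I$. Agnetis and Lidbetter \cite{AL} proved that a simple list scheduling rule, Largest-Z-ratio-First (LZF), always earns at least $0.8531\,OPT_m(I)$.

Sequencing is the easy half of UJP, and its analysis has concentrated on the assignment. In this paper we ask what sequencing is worth. Suppose that the planner only hands each machine a set of jobs, possibly leaving some jobs out, and that the order is set by someone else, such as a local operator or the arrival of materials. Let $A_k(I)$ be the largest expected reward that can be guaranteed on $k$ machines against all orders (fixed before any outcome is observed), and let
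\[
\rho(k,m)=\inf_I\frac{A_k(I)}{OPT_m(I)},
\]
the infimum being over instances with a positive reward. A classical prophet inequality gives $\rho(m,m)\ge1/2$, with equality for $m=1$. We show that parallel machines do much better. For all $k,m\ge1$,
\begin{equation}\label{main}
C^{-1}\Big(\frac{k}{m+1}\Big)\le\rho(k,m)\le C^{-1}\Big(\frac km\Big),
\end{equation}
where the increasing bijection $C:(0,1)\to(0,\infty)$ is defined by
\begin{equation}\label{defC}
C\Big(\frac{1-e^{-\ell}}{\ell}\Big)=\int_\ell^\infty\Big(\frac1{t^2}-\frac1{t(e^t-1)}\Big)dt,\qquad \ell>0.
\end{equation}
In particular, $\rho(m,m)\to C^{-1}(1)=0.7795\ldots$ as $m\to\infty$. The lower bound needs no assumption on the jobs and is achieved by an algorithm that uses $O(kn^2)$ arithmetic operations.

Section \ref{sec:review} describes the algorithm and the related literature. Section \ref{sec:proof} proves (\ref{main}).

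\section{Unreliable jobs without sequencing}\label{sec:review}

Let $q_j=1-\pi_j$. The \emph{Z-ratio} of job $j$ is $Z_j=\pi_jr_j/q_j$, and we number the jobs so that $Z_1\ge\dots\ge Z_n$. If $p_j$ is the probability that all jobs preceding $j$ on its machine succeed in a schedule $S$, the expected reward of $S$ is
\begin{equation}\label{ER}
ER[S]=\sum_j Z_jq_jp_j.
\end{equation}
Moving a job $j$ ahead of its immediate predecessor $i$ changes (\ref{ER}) by a positive multiple of $Z_j-Z_i$. So non-increasing Z-ratio is the best order on a machine \cite{Mitten,ADPS}, and non-decreasing Z-ratio is the worst.

For $0\le i\le j\le n$, we call the set $\{i+1,\dots,j\}$ a \emph{block}. Its expected reward in the worst order is
\[
W(i,j)=\sum_{l=i+1}^j Z_lq_l\,\pi_{l+1}\cdots\pi_j,
\]
and for $a\le b\le c$ we have
\begin{equation}\label{split}
W(a,c)=W(b,c)+W(a,b)\,\pi_{b+1}\cdots\pi_c.
\end{equation}
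The \emph{Z-block algorithm} finds cut points $0=i_0\le i_1\le\dots\le i_k\le n$ maximizing $\sum_{s=1}^kW(i_{s-1},i_s)$ and gives one block to each machine. We denote the maximum by $V_k$, with $V_0=0$. Clearly $A_k(I)\ge V_k$. A dynamic program over the number of blocks and the last cut point computes $V_k$ in $O(kn^2)$ operations. Whereas LZF spreads neighbouring jobs of the list over different machines, this algorithm keeps them together.

Our question is related to prophet inequalities. Let $X_j=Z_j$ if job $j$ would fail, and $X_j=0$ otherwise. By (\ref{ER}), a machine earns the expectation of the $X_j$ of its first failing job, which in the best order is the expected maximum of its $X_j$. Samuel-Cahn's threshold rule \cite{SC} selects a subset of the jobs that earns half of this amount in every order, and one half is best possible. For a uniformly random order, the non-adaptive rule of Correa et al.\ \cite{CFHOV} gives the fraction $1-1/e$. Applying these results to each machine of an optimal schedule gives the best earlier guarantees that we know of for $k=m$. Our bound exceeds the first for $m\ge2$. For $m\ge3$ it also exceeds the second, although it holds for the worst order.

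The equation $C(\rho)=1$ resembles the one defining the constant $0.7454$ of the i.i.d.\ prophet inequality \cite{Kertz}, recently extended to order selection \cite{PT}. Those results concern a single gambler and general distributions. Epstein and Ma \cite{EM} divide candidates among parallel offer lists and obtain the fraction $1-1/e$ of an adaptive optimum, but they choose the order of each list. Assignment under an imposed order has been studied for total weighted completion time by Bosman et al.\ \cite{BFOSS}.

We borrow three ideas. Lemma \ref{concave} is the concavity argument for $k$-link paths with Monge weights \cite{AST}, which we repeat because our last cut point is free. Upper envelopes of affine functions of a survival probability appear in the exact single-machine algorithms of \cite{ALPS}. The block length that is best for nearly reliable jobs of equal Z-ratio, given by (\ref{g}) below, is an instance of the marginal value theorem \cite{Charnov}. The main new ingredient is the potential of Lemmas \ref{drop} and \ref{onejob}, which handles arbitrary probabilities and Z-ratios at the cost of replacing $m$ by $m+1$.

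\section{An approximation bound}\label{sec:proof}

We obtain the lower bound from four lemmas. Lemma \ref{concave} allows us to charge a price for each machine instead of limiting their number. We then scan the list and follow a potential with a parameter $\ell$, which is an ideal block length and grows as the Z-ratios fall. Lemma \ref{drop} bounds the loss from increasing $\ell$. Lemma \ref{bounds} estimates what a job can contribute to a sequenced schedule, and Lemma \ref{onejob} shows that the job raises the potential by at least as much. The upper bound is proved last.

\begin{lemma}\label{concave}
The sequence $V_0,V_1,V_2,\dots$ is non-decreasing and concave.
\end{lemma}
Proof. Monotonicity holds because blocks may be empty. Let $k\ge1$, and let $(a_0,\dots,a_{k-1})$ and $(b_0,\dots,b_{k+1})$ attain $V_{k-1}$ and $V_{k+1}$. We construct two solutions with $k$ blocks whose values sum to at least $V_{k-1}+V_{k+1}$.

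Suppose that $b_{s+1}\le a_s$ for some $s\in\{1,\dots,k-1\}$, and take the least such $s$. Then $a_{s-1}\le b_s\le b_{s+1}\le a_s$. We use $(a_0,\dots,a_{s-1},b_{s+1},\dots,b_{k+1})$ and $(b_0,\dots,b_s,a_s,\dots,a_{k-1})$. The total value changes by
\[
[W(a_{s-1},b_{s+1})-W(b_s,b_{s+1})]-[W(a_{s-1},a_s)-W(b_s,a_s)],
\]
which is non-negative by (\ref{split}). If there is no such $s$, then $a_{k-1}\le b_k$, and we use $(a_0,\dots,a_{k-1},b_{k+1})$ and $(b_0,\dots,b_k)$. The change is $W(a_{k-1},b_{k+1})-W(b_k,b_{k+1})\ge0$.\qed

We call $-\ln\pi_j$ the \emph{length} of job $j$, and we use the functions
\[
f(\ell)=1-e^{-\ell},\quad E(\ell)=e^\ell-1-\ell,\quad \alpha(\ell)=\frac{f(\ell)}\ell=\int_0^1e^{-t\ell}dt,
\]
\[
\kappa(\ell)=-\frac{\alpha'(\ell)}{\alpha(\ell)}=\frac1\ell-\frac1{e^\ell-1}.
\]
On $(0,\infty)$ the function $\kappa$ decreases from $1/2$ to $0$, and
\begin{equation}\label{ids}
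\ell\kappa(\ell)=\frac{E(\ell)}{e^\ell-1},\qquad 1-\kappa(\ell)=\frac1{f(\ell)}-\frac1\ell=\frac{1-\alpha(\ell)}{f(\ell)}.
\end{equation}
Since $\kappa(\ell)=\frac12+\frac1\ell-\frac12\coth\frac\ell2$, the standard bounds for $\coth$ give
\begin{equation}\label{kappa}
\frac12-\frac\ell{12}\le\kappa(\ell)\le\frac12-\frac\ell{12}+\frac{\ell^3}{720}.
\end{equation}
Let $L:(0,1)\to(0,\infty)$ be the inverse of $\alpha$, and let $F(b)=f(L(b))=bL(b)$. The function $F$ is decreasing and concave, because its inverse $v\mapsto\int_0^1(1-v)^tdt$ is. Substituting $b=\alpha(t)$ in (\ref{defC}) gives
\begin{equation}\label{CF}
C(a)=\int_0^a\frac{db}{F(b)}.
\end{equation}
Thus $C$ is convex, $C'\ge1$, and we may set $C(0)=0$.

A function $U$ on $[0,1]$ is \emph{admissible} if it is continuous, convex and non-decreasing, and $U(1)\le U(0)+1$. Its \emph{potential} is
\[
\Phi_\ell(U)=\frac1\ell\int_0^\ell U(e^{-u})\,du,\qquad \Phi_\infty(U)=\lim_{\ell\to\infty}\Phi_\ell(U)=U(0).
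\]

\begin{lemma}\label{drop}
If $U$ is admissible and $0<\ell\le\ell'\le\infty$, then
\[
\Phi_\ell(U)-\Phi_{\ell'}(U)\le C(\alpha(\ell))-C(\alpha(\ell')).
\]
\end{lemma}
Proof. For $0\le u\le\ell$, admissibility gives $U(e^{-u})-U(e^{-\ell})\le(e^{-u}-e^{-\ell})/f(\ell)$. Hence
\[
-\frac{d}{d\ell}\Phi_\ell(U)=\frac{\Phi_\ell(U)-U(e^{-\ell})}\ell\le\frac{\alpha(\ell)-e^{-\ell}}{\ell f(\ell)}=\frac{\kappa(\ell)}\ell=-\frac d{d\ell}C(\alpha(\ell)),
\]
and we integrate.\qed

For the next two lemmas we fix $\ell>0$ and put
\[
z=z(\ell)=\frac{e^\ell}{E(\ell)},\qquad h=h(\ell)=\frac1{E(\ell)}.
\]
Both decrease with $\ell$, and $z(\ell)$ ranges over $(1,\infty)$. For $b\in(0,1)$ and $L=L(b)$, let
\begin{equation}\label{g}
g(b)=zb-\frac1L=\frac{zf(L)-1}L=h\Big(1-\frac{E(\ell-L)}L\Big).
\end{equation}
This is the reward per unit length, net of a machine price of 1, of a block of length $L$ whose jobs have Z-ratio $z$. Its derivative in $L$ has the sign of $1-z(\ell)/z(L)$. So, as $L$ grows, it increases strictly from $-\infty$ to its maximum $h$ at $L=\ell$, and then decreases strictly to $0$.

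Consider a job of length $x$, and write $\pi=e^{-x}$ and $q=1-\pi$. Its \emph{weight} is
\[
w(x)=\sup_{0<a<1}\{zqa-C(a)+C(a\pi)\}=\sup_{0<a<1}\int_{a\pi}^a g(b)\,\frac{db}b.
\]
We also allow $x=\infty$ here. As $C$ is convex, $w$ is a convex function of $q$. For every $t>0$ there is a unique $\delta(t)\in(0,1)$ such that $\{b:g(b)\ge h(1-\delta(t))\}$ is an interval whose endpoints have ratio $e^t$. The function $\delta$ is continuous and increasing. For finite $x$, the interval with $t=x$ attains the supremum above, and
\begin{equation}\label{rearr}
w(x)=h\int_0^x(1-\delta(t))\,dt.
\end{equation}

\begin{lemma}\label{bounds}
The weight has the following properties.
\begin{enumerate}
\item[(a)] If $x\le\min\{\ell,1.1\}$, then $w(x)\le h\big(x-\frac{13}{96}x^3/\ell\big)$.
\item[(b)] For $0<x\le\infty$, $w(x)\le hqR(x)$, where $R(x)=\big(\frac4{(1+\pi)(1+\pi^2)}\big)^{1/3}$.
\item[(c)] If $\ell\le1.1$ and $\ell\le x<\infty$, then $q\big(z-\frac{dw}{dq}\big)\ge\frac34+\frac\ell8$.
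\end{enumerate}
\end{lemma}
Proof. Throughout, let $b_0=\alpha(\ell)$ and write $b=b_0y$.

(a) Let $D=(e^\ell-1)/\ell$. The tangent to the concave function $F$ at $b_0$ gives $F(b_0y)\le e^{-\ell}(D-y)/\kappa(\ell)$. Hence $y<D$, and from $g(b)=b(z-1/F(b))$ we get
\[
g(b_0y)\le hy\Big(D-\frac{(D-1)^2}{D-y}\Big)=h\Big(1-\frac{D(y-1)^2}{D-y}\Big).
\]
Let $0<t\le x$ and $\delta=\delta(t)$. Wherever $g\ge h(1-\delta)$, we therefore have $y^2-(2-\delta/D)y+1-\delta\le0$. So the roots $0<y_1<y_2$ of this quadratic satisfy $y_2/y_1\ge e^t$. Since $1-1/D=\ell\kappa(\ell)$,
\[
t^2\le4\sinh^2\frac t2\le\frac{(y_2-y_1)^2}{y_1y_2}=\frac{4\delta\ell\kappa(\ell)+\delta^2/D^2}{1-\delta}.
\]
Put $\delta=t^2v/\ell$ and $t=\xi x$. The last inequality becomes
\[
1\le4v\kappa(\ell)+\frac{t^2v}\ell+\frac{t^2v^2}{(e^\ell-1)^2}.
\]
The right-hand side does not decrease when $\ell$ is replaced by $x$. Also $e^x-1\ge xe^{x/2}$, and $\kappa(x)\le\frac12-\frac x{13}$ by (\ref{kappa}). It follows that
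\[
1\le Q(v):=v\Big(2-\frac{4x}{13}\Big)+\xi^2v(x+ve^{-x}).
\]
Let $u=\frac12-\frac5{32}\xi^2\in[\frac{11}{32},\frac12]$, so that $\xi^2=3.2(1-2u)$. We claim that $Q(u)\le1$. For fixed $\xi$, $Q(u)$ is convex in $x$, so it is enough to check $x=0$ and $x=1.1$. At $x=0$ it equals $2u+3.2u^2(1-2u)\le1$. At $x=1.1$, using $e^{-1.1}<1/3$, it is at most
\[
5.182u-5.973u^2-2.133u^3.
\]
This concave function has value below $0.992$ and slope in $(0,0.053)$ at $u=0.36$, so it is below 1 on $[0,1/2]$. This proves the claim. As $Q$ is increasing, $v\ge u$, that is,
\begin{equation}\label{delta}
\delta(t)\ge\frac{t^2}\ell\Big(\frac12-\frac{5t^2}{32x^2}\Big).
\end{equation}
Substituting in (\ref{rearr}) gives (a).

(b) We first show that $2\sqrt L\,\kappa(L)\le1$ for all $L>0$. For $L\le3$ we use (\ref{kappa}). The function $2\sqrt L(\frac12-\frac L{12}+\frac{L^3}{720})$ has derivative $(\frac12-\frac L4+\frac{7L^3}{720})/\sqrt L>0$, and is below $0.996$ at $L=3$. For $3\le L\le4$,
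\[
L\kappa(L)\le1-3e^{-L}\le1-3e^{-3}(4-L)\le1-\Big(1-\frac{\sqrt3}2\Big)(4-L)\le\frac{\sqrt L}2,
\]
where the last step uses concavity of the square root. For $L\ge4$ we use $\kappa(L)\le1/L$.

With $L=L(b)$, differentiation gives $(1/F)'(b)=1/(b^2E(L))$. So the derivative of $1/F$ with respect to $b^3$ is $1/(3b^4E(L))$. By (\ref{ids}), the logarithmic derivative of this expression in $L$ is $4\kappa(L)-1/(L\kappa(L))\le0$. Since $L$ decreases with $b$, the function $1/F$ is convex in $b^3$. Taking its tangent at $b_0^3$, and using $z-1/F(b_0)=h/b_0$, we get
\[
z-\frac1{F(b_0y)}\le\frac h{b_0}\cdot\frac{4-y^3}3.
\]
Therefore
\[
w(x)\le h\max_{y>0}\Big\{\frac43qy-\frac{1-\pi^4}{12}y^4\Big\}=hqR(x).
\]

(c) Let $[a\pi,a]$ be the interval attaining $w(x)$, and let $L_1=L(a)$ and $L_2=L(a\pi)$. Then $w'(x)=za-1/L_1=za\pi-1/L_2$, so that $zaq=1/L_1-1/L_2$. Since $dw/dq=w'(x)/\pi$, we obtain with the help of (\ref{ids})
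\begin{equation}\label{two}
q\Big(z-\frac{dw}{dq}\Big)=qz(1-a)+\frac q{\pi L_2}=\Big(1-\frac{L_1}{L_2}\Big)(1-\kappa(L_1))+\frac{qa}{F(a-aq)}.
\end{equation}
Applying (\ref{delta}) to a job of length $\ell$ gives $\delta(x)\ge\delta(\ell)\ge11\ell/32$. On the other hand, $E(s)/s^2$ increases with $s>0$, so $E(\ell/2)/(\ell/2)\le0.31\ell$ for $\ell\le1.1$. By (\ref{g}), $\ell/2$ thus lies in $[L_1,L_2]$. Moreover,
\[
\ell\le x=\int_{L_1}^{L_2}\kappa(t)\,dt\le\frac{L_2-L_1}2.
\]
Hence $L_2\ge5L_1$, and the first term on the right of (\ref{two}) is at least $2/5$.

The second term increases with $a$, because $F$ is decreasing. It also increases with $q$, because $F(a-aq)$ is concave in $q$ and positive at $q=0$. As $a\ge\alpha(\ell/2)\ge e^{-\ell/4}$ and $q\ge f(\ell)$, this term is at least $(e^\ell-1)/L$, where $L=L(e^{-s})$ and $s=5\ell/4$. By (\ref{ids}), $L=e^s-1+L\kappa(L)$. Furthermore $L\kappa(L)\le1$ and $L\kappa(L)\le\int_0^L\kappa(t)\,dt=s$. So it suffices to prove that
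\begin{equation}\label{elem}
e^\ell-1\ge\Big(\frac7{20}+\frac\ell8\Big)\Big(e^{5\ell/4}-1+\min\Big\{\frac{5\ell}4,1\Big\}\Big).
\end{equation}
This holds at $\ell=0.8$, since $e^{0.8}-1>1.225>0.45e$. For $\ell\le0.8$, expand the left side minus the right side in powers of $\ell$. The constant term vanishes, and all coefficients of degree at least 2 are negative. The difference divided by $\ell$ is thus decreasing, and (\ref{elem}) follows. For $0.8\le\ell\le1.1$, inequality (\ref{elem}) reads $e^{-\ell/4}-e^{-5\ell/4}\ge\frac7{20}+\frac\ell8$. The left side is concave on this interval, and at $\ell=1.1$ it exceeds $0.5$, while the right side is $0.4875$.\qed

The next lemma is the central step. Its two alternatives correspond to leaving the current block open after the new job and to closing it.

\begin{lemma}\label{onejob}
Let $U$ be admissible, let $0<x<\infty$, and let
\[
\tilde U(p)=\max\{U(p\pi)+pqz,\ U(\pi)+qz-1\}.
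\]
Then $\Phi_\ell(\tilde U)-\Phi_\ell(U)\ge w(x)$.
\end{lemma}
Proof. Denote the left-hand side by $\Gamma$. We may assume $U(0)=0$, so that $\varphi(u)=U(e^{-u})$ satisfies $0\le\varphi(u)\le e^{-u}$. Let $y=\min\{x,\ell\}$ and take any $\gamma\in[0,y]$. We bound $\tilde U(e^{-u})$ from below by its first alternative for $u\le\ell-\gamma$, and by its second for $u>\ell-\gamma$. This gives
\[
\ell\Gamma\ge qz(f(\ell-\gamma)+\gamma)-\gamma-\Big(\int_0^\ell\varphi-\int_x^{x+\ell-\gamma}\varphi-\gamma\varphi(x)\Big).
\]
Since $\varphi\ge0$ and $x+\ell-\gamma\ge\ell$, the last bracket is at most $\int_0^y\varphi-\gamma\varphi(x)$. By convexity of $U$, we have $\varphi(u)\le(e^{-u}-\pi+f(u)\varphi(x))/q$ for $u\le x$. Hence
\begin{equation}\label{gain}
\ell\Gamma\ge qz(f(\ell-\gamma)+\gamma)-\gamma-\Lambda=\ell hq\sigma+q-\gamma\pi-\Lambda,
\end{equation}
where
\[
\sigma=1+\gamma-\frac{E(\gamma)}\ell,\qquad \Lambda=\frac{f(y)-y\pi}q+\varphi(x)\Big(\frac{y-f(y)}q-\gamma\Big).
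\]
The equality in (\ref{gain}) uses $z=he^\ell$ and $z-1=h(1+\ell)$.

When $y\ge1.1$, we take $\gamma$ from a row of Table \ref{tab:gamma} with $y\in[y_0,y_1]$. In each row, direct evaluation shows that $\gamma\le y_0/f(y_0)-1$ and $\gamma\le(e^{y_0}-1)/3$. Since $y/f(y)$ and $R(y)$ are increasing and $\ell\ge y_0$, this choice satisfies
\begin{equation}\label{row}
\gamma\le\frac y{f(y)}-1\le y,\qquad \gamma\le\frac{e^y-1}3,\qquad \sigma\ge\max\{R(y),1.408\}.
\end{equation}

\begin{table}[htb]
\centering
\caption{The choice of $\gamma$ for $y\ge1.1$.}\label{tab:gamma}
\medskip
\begin{tabular}{lllcc}
\hline
$y_0$ & $y_1$ & $\gamma$ & $1+\gamma-E(\gamma)/y_0$ & $R(y_1)$\\
\hline
1.1 & 1.17 & 0.648 & $>1.408$ & $<1.407$\\
1.17 & 1.3 & 0.696 & $>1.431$ & $<1.431$\\
1.3 & 1.55 & 0.78 & $>1.471$ & $<1.468$\\
1.55 & 2 & 0.9 & $>1.538$ & $<1.513$\\
2 & $\infty$ & 1 & $>1.640$ & $<1.588$\\
\hline
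\end{tabular}
\end{table}

\emph{Case 1: $x\le\ell$.} If $\gamma\le x/q-1$, then $\varphi(x)\le\pi$ gives $\Lambda\le q-\gamma\pi$, and so $\Gamma\ge hq\sigma$. For $x>1.1$, we conclude by (\ref{row}) and Lemma \ref{bounds}(b).

For $x\le1.1$ we take $\gamma=x/q-1=x(1-\kappa(x))$. Then $q\sigma=x-(qe^\gamma-x)/\ell$. By (\ref{kappa}),
\[
\ln\frac{qe^\gamma}x=x(1-\kappa(x))-\int_0^x\kappa(t)\,dt\le\frac{x^2}{12}+\frac{x^2}{24}=\frac{x^2}8.
\]
Convexity of the exponential now gives
\[
qe^\gamma-x\le x(e^{x^2/8}-1)\le\frac{e^{1.21/8}-1}{1.21}\,x^3<0.135x^3<\frac{13}{96}x^3.
\]
So $hq\sigma\ge w(x)$ by Lemma \ref{bounds}(a).

\emph{Case 2: $x>\ell\ge1.1$.} The quantity $q-\gamma\pi-\Lambda$ is affine in $\varphi(x)\in[0,\pi]$. At $\varphi(x)=\pi$ it equals $q-f(\ell)$. At $\varphi(x)=0$, by (\ref{row}) and $\pi/q\le1/(e^\ell-1)$, it equals
\[
q-f(\ell)+\pi\Big(\frac{\ell-f(\ell)}q-\gamma\Big)\ge(q-f(\ell))\Big(1-\frac{\gamma\pi}q\Big)\ge\frac23(q-f(\ell)).
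\]
Consequently
\[
\Gamma\ge hq\sigma+\frac{2(q-f(\ell))}{3\ell}.
\]
Here $\sigma$ depends only on $\ell$, so the right side is affine in $q$. As $w$ is convex in $q$, we need only compare the two at $q=f(\ell)$ and $q=1$. At $q=f(\ell)$ we use $\sigma\ge R(\ell)$ and Lemma \ref{bounds}(b). At $q=1$, by the same lemma, we need
\[
\sigma+\frac23\cdot\frac{1-(1+\ell)e^{-\ell}}\ell\ge4^{1/3}=1.5874\ldots
\]
For $\ell>2$ this follows from the last row of the table. On $[1.1,2]$, the function $1-(1+\ell)e^{-\ell}$ is concave and exceeds $0.273\ell$ at both ends. There the left side is at least $1.408+0.182=1.59$.

\emph{Case 3: $x>\ell$ and $\ell<1.1$.} Write $\kappa=\kappa(\ell)$, and take $\gamma=\ell-\tau$ with $\tau=1/(qz)$. By (\ref{ids}), $\tau\le1/(f(\ell)z)=\ell\kappa$, so $\gamma\ge\ell(1-\kappa)\ge(\ell-f(\ell))/q$. The coefficient of $\varphi(x)$ in $\Lambda$ is therefore non-positive, and (\ref{gain}) gives
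\[
\Gamma\ge G(q):=qz-2+\frac{\alpha(\tau)-1+\tau}\ell+\frac{1-\alpha(\ell)}q.
\]
At $q=f(\ell)$, that coefficient vanishes and $\gamma$ is the value used in Case 1. Thus $G(f(\ell))=hf(\ell)\sigma\ge w(\ell)$. For $q\ge f(\ell)$, we use $0<1+\alpha'(\tau)\le\frac12+\frac\tau3$, together with (\ref{ids}) and (\ref{kappa}), to get
\[
q(z-G'(q))=(1+\alpha'(\tau))\frac\tau\ell+\frac{1-\alpha(\ell)}q\le\Big(\frac12+\frac{\ell\kappa}3\Big)\kappa+1-\kappa\le\frac34+\frac\ell8.
\]
By Lemma \ref{bounds}(c), $G'(q)\ge dw/dq$ on this range, and hence $G(q)\ge w(x)$.\qed

The four lemmas combine into the guarantee for the Z-block algorithm.

\begin{theorem}\label{thm}
For all $k,m\ge1$ and every instance $I$ of UJP,
\[
A_k(I)\ge V_k\ge C^{-1}\Big(\frac k{m+1}\Big)\,OPT_m(I).
\]
\end{theorem}
Proof. Let $\rho$ satisfy $(m+1)C(\rho)=k$. We claim that, for every price $\lambda>0$,
\begin{equation}\label{price}
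\max_{t\ge0}\,(V_t-\lambda t)\ge\rho\,OPT_m(I)-\lambda k.
\end{equation}
This implies the theorem. Indeed, if $V_{k+1}>V_k$, we take $\lambda=V_{k+1}-V_k$, and by Lemma \ref{concave} the maximum is attained at $t=k$. Otherwise $V_t\le V_k$ for all $t$, and we let $\lambda\to0$. To prove (\ref{price}), we divide all rewards by $\lambda$ and assume $\lambda=1$.

Let $Y_j$ be the maximum of $\sum_{s=1}^tW(i_{s-1},i_s)-t$ over all $t\ge0$ and $0=i_0\le\dots\le i_t\le j$. Then $0=Y_0\le Y_1\le\dots\le Y_n$, and $Y_n$ is the left side of (\ref{price}). Define
\[
U_j(p)=\max_{0\le i\le j}\{Y_i+pW(i,j)\},\qquad 0\le p\le1.
\]
This function is continuous, convex and non-decreasing, and $U_j(0)=Y_j$. If a solution attaining $Y_i$ has last cut point $i'\le i$, we can append the cut point $j$, and $W(i',j)\ge W(i,j)$ by (\ref{split}). Thus $U_j(1)\le Y_j+1$, and $U_j$ is admissible. For $i<j$ we have $W(i,j)=\pi_jW(i,j-1)+q_jZ_j$. Together with $U_j(p)\ge U_j(1)-1$, this yields
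\begin{equation}\label{rec}
U_j(p)\ge\max\{U_{j-1}(p\pi_j)+pq_jZ_j,\ U_{j-1}(\pi_j)+q_jZ_j-1\}.
\end{equation}

Take an optimal schedule on $m$ machines, with $p_j$ as in (\ref{ER}), and put
\[
a_j=\rho p_j,\qquad v_j=Z_jq_ja_j-C(a_j)+C(a_j\pi_j).
\]
On each machine the terms $C(a_j)-C(a_j\pi_j)$ telescope, with sum at most $C(\rho)$. Also, $C'\ge1$ implies that $v_j\le0$ whenever $Z_j\le1$. So if $1,\dots,N$ are the jobs with $Z_j>1$,
\begin{equation}\label{sumv}
\sum_{j=1}^Nv_j\ge\rho\,OPT_m(I)-mC(\rho).
\end{equation}

For $j\le N$, let $\ell_j=\max\{L(\rho),z^{-1}(Z_j)\}$, and let $\ell_{N+1}=\infty$. This sequence is non-decreasing. We have
\begin{equation}\label{step}
\Phi_{\ell_j}(U_j)-\Phi_{\ell_j}(U_{j-1})\ge v_j.
\end{equation}
If $Z_j=z(\ell_j)$, this follows from (\ref{rec}) and Lemma \ref{onejob}. Otherwise $\alpha(\ell_j)=\rho$ and $Z_j>z(\ell_j)$. Raising the Z-ratio from $z(\ell_j)$ to $Z_j$ adds at least $pq_j(Z_j-z(\ell_j))$ to the right side of (\ref{rec}), and so at least $\rho q_j(Z_j-z(\ell_j))$ to its potential. Since $a_j\le\rho$, this covers the increase in $v_j$, and (\ref{step}) holds again.

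Finally, we add the inequalities (\ref{step}), applying Lemma \ref{drop} to $U_j$ to pass from $\ell_j$ to $\ell_{j+1}$. The losses telescope to $C(\alpha(\ell_1))\le C(\rho)$. As $U_0=0$, we obtain from (\ref{sumv})
\[
Y_n\ge Y_N=\Phi_\infty(U_N)\ge\sum_{j=1}^Nv_j-C(\rho)\ge\rho\,OPT_m(I)-(m+1)C(\rho),
\]
which is (\ref{price}).\qed

The integral in (\ref{defC}) equals 1 at $\ell\simeq0.5206$, which gives $C^{-1}(1)=0.7795\ldots$. Since $C'\ge1$, the guarantee for $k=m$ is within $1/(m+1)$ of this constant. Table \ref{tab:values} lists some values. For $m=1$ the guarantee is slightly below the exact value $1/2$. If no job may be left out and $m\ge2$, we can use $m-1$ blocks and put the remaining jobs on the last machine. The guarantee becomes $C^{-1}((m-1)/(m+1))$, which has the same limit.

\begin{table}[htb]
\centering
\caption{The guarantee of Theorem \ref{thm} for $k=m$, rounded down.}\label{tab:values}
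\medskip
\begin{tabular}{lcccccc}
\hline
$m$ & 1 & 2 & 3 & 5 & 10 & 100\\
\hline
$C^{-1}(m/(m+1))$ & 0.477 & 0.601 & 0.654 & 0.701 & 0.739 & 0.775\\
\hline
\end{tabular}
\end{table}

The upper bound applies to all assignments, whether or not they consist of blocks.

\begin{proposition}\label{tight}
For all $k,m\ge1$ and $\rho'>C^{-1}(k/m)$, there is an instance $I$ in which every assignment to $k$ machines earns less than $\rho'\,OPT_m(I)$ when each machine uses a uniformly random order. The same holds for the fixed order $n,n-1,\dots,1$. In particular, $\rho(k,m)\le C^{-1}(k/m)$.
\end{proposition}
Proof. Let $\rho=C^{-1}(k/m)$. For $t\ge0$ put
\[
\ell(t)=L(\rho e^{-t}),\qquad\zeta(t)=z(\ell(t)),\qquad\eta(t)=h(\ell(t)).
\]
The functions $\zeta$ and $\eta$ are positive and decreasing, so $K=\int_0^\infty\zeta(t)e^{-t}dt$ is positive and finite. By (\ref{g}), $\eta(t)=\rho\zeta(t)e^{-t}-1/\ell(t)$, and by (\ref{CF}), $\int_0^\infty dt/\ell(t)=C(\rho)=k/m$. Hence
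\begin{equation}\label{dual}
k+m\int_0^\infty\eta(t)\,dt=\rho mK.
\end{equation}
Consider an instance with $m$ jobs of each type $i=1,\dots,N$. Every job has success probability $e^{-\varepsilon}$, which may be chosen rational, and type $i$ has Z-ratio $\zeta(i\varepsilon)$. Giving each of $m$ machines one job of every type, in order of type, earns
\[
m\sum_{i=1}^N\zeta(i\varepsilon)f(\varepsilon)e^{-(i-1)\varepsilon}.
\]
This tends to $mK$ as $\varepsilon\to0$ and $N\varepsilon\to\infty$. So we can fix $\varepsilon$ and $N$ with $\rho'\,OPT_m(I)>\rho mK$.

Now let a machine receive a set $B$ of $\nu\ge1$ jobs, and let $i(j)$ be the type of job $j$. All success probabilities are equal, so in a uniformly random order the machine earns
\[
\frac{f(\nu\varepsilon)}\nu\sum_{j\in B}Z_j=1+\varepsilon\sum_{j\in B}\frac{Z_jf(\nu\varepsilon)-1}{\nu\varepsilon}\le1+\varepsilon\sum_{j\in B}\eta(i(j)\varepsilon),
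\]
where the inequality is the bound $g\le h$ from (\ref{g}). Summing over at most $k$ machines gives at most $k+m\varepsilon\sum_{i=1}^N\eta(i\varepsilon)$. Since $\eta$ is positive and decreasing, this is at most $\rho mK$ by (\ref{dual}). The order $n,n-1,\dots,1$ is the worst order on every machine, so it earns no more.\qed

For $k=m$, the Z-ratios in this example all lie between 1 and $10.4$, and every job is almost certain to succeed.

Theorem \ref{thm} and Proposition \ref{tight} also tell us how many machines make up for the loss of sequencing. To guarantee a fraction $\rho\in(0,1)$ of $OPT_m$ on all instances, $mC(\rho)$ machines are necessary and $\lceil(m+1)C(\rho)\rceil$ are sufficient. For example, $C(0.8532)\simeq1.217$, so $\lceil1.22(m+1)\rceil$ unsequenced machines match the guarantee that LZF has on $m$ sequenced ones. For $\rho=1-\varepsilon$, (\ref{defC}) and (\ref{kappa}) give $C(\rho)=\frac12\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. We have not determined $\rho(m,m)$ exactly for any fixed $m\ge2$.

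\begin{thebibliography}{99}

\bibitem{ADPS} A. Agnetis, P. Detti, M. Pranzo, M.S. Sodhi, Sequencing unreliable jobs on parallel machines, \emph{Journal of Scheduling} 12 (2009), 45--54.

\bibitem{ALPS} A. Agnetis, R. Leus, E. Perneel, I. Salvadori, The unreliable job selection and sequencing problem, arXiv:2511.17105 (2025).

\bibitem{AL} A. Agnetis, T. Lidbetter, The Largest-Z-ratio-First algorithm is 0.8531-approximate for scheduling unreliable jobs on $m$ parallel machines, \emph{Operations Research Letters} 48 (2020); arXiv:1910.05702.

\bibitem{AST} A. Aggarwal, B. Schieber, T. Tokuyama, Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, \emph{Discrete \& Computational Geometry} 12 (1994), 263--280.

\bibitem{BFOSS} T. Bosman, D. Frascaria, N. Olver, R. Sitters, L. Stougie, Fixed-order scheduling on parallel machines, \emph{Proceedings of IPCO} (2019).

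\bibitem{Charnov} E.L. Charnov, Optimal foraging, the marginal value theorem, \emph{Theoretical Population Biology} 9 (1976), 129--136.

\bibitem{CFHOV} J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, T. Vredeveld, Posted price mechanisms for a random stream of customers, \emph{Proceedings of ACM EC} (2017).

\bibitem{EM} B. Epstein, W. Ma, Selection and ordering policies for hiring pipelines via linear programming, arXiv:2210.04059 (2022).

\bibitem{Kertz} R.P. Kertz, Stop rule and supremum expectations of i.i.d.\ random variables: a complete comparison by conjugate duality, \emph{Journal of Multivariate Analysis} 19 (1986), 88--112.

\bibitem{Mitten} L.G. Mitten, An analytic solution to the least cost testing sequence problem, \emph{Journal of Industrial Engineering} 11 (1960), 17.

\bibitem{PT} B. Peng, Z.G. Tang, Order-selection prophet inequality goes i.i.d., arXiv:2610.34892 (2026).

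\bibitem{SC} E. Samuel-Cahn, Comparison of threshold stop rules and maximum for independent nonnegative random variables, \emph{Annals of Probability} 12 (1984), 1213--1216.

\end{thebibliography}

\end{document}
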